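# Counting the Lumps in the Nested Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal assortments under the nested logit model are lumpy: when all revenues are lowered together, products leave in groups. We count these groups in large random instances. For a fixed tree of any depth, with independent revenues that have densities and satisfy a moment condition, and with no dominant preference weight in any nest, the number of lumps per product converges to an explicit constant. For one nest with parameter $\tau$ and weights independent of revenues, the constant is $\tau$ for exponential revenues and $(1+\tau)/2$ for uniform revenues. For a nest of independent and identically distributed products in the two-level model, the limiting lump sizes follow a mixture of M/G/1 busy-period laws.

*Keywords:* revenue management, assortment optimization, nested logit model, lumpiness, ironing, busy period

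## 1. Introduction

A firm with scarce capacity charges an opportunity cost against each sale, and its optimal assortment changes as this cost grows. The assortments that appear along the way are the efficient sets of Talluri and van Ryzin [1]. Under the multinomial logit model, products with distinct revenues leave one at a time. Li and Rusmevichientong [2] found that under the two-level nested logit model, certain consecutive products form a *lump* and always leave together. Their greedy algorithm first builds the lumps and then removes them one by one.

Davis, Gallego and Topaloglu [3] proved that optimal assortments are revenue-ordered within nests, and Li, Rusmevichientong and Topaloglu [4] gave an efficient algorithm for trees of any depth. These works compute the solution of a given instance. To our knowledge, all that is known about the number of lumps is that it lies between one and the number of products. We ask how many lumps a typical instance has, and how large they are.

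We answer the first question for trees of any depth, under the random model (A1)–(A3) below. The number of lumps is, up to a small error, a weighted divergence of the map from revenues to indices (Theorem 2.3). This gives a law of large numbers whose limit is expressed through ironed virtual values (Theorem 3.1). For one nest with weights independent of revenues, and generalized Pareto revenues of shape $\xi<1$, the number of lumps per product tends to
$$\frac{(\tau-\xi)^+}{1-\xi}.$$
Thus, with exponential revenues, the dissimilarity parameter is the fraction of products that survive lumping, while for $\xi\ge\tau$ this fraction vanishes. We answer the second question for identically distributed products in the two-level model (Theorem 4.1). We also count the breakpoints of the optimal revenue as a function of the opportunity cost (Proposition 5.1). The results are limits without rates, and we do not determine lump sizes in deeper trees.

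Several ideas come from elsewhere. Meyer and Woodroofe [5] counted the level sets of an isotonic regression by a divergence, and Hu and Lu [6] combined a divergence with a scalar limit in their analysis of the SLOPE estimator. Ironing is due to Myerson [7]. For equal weights, the local model in Section 4 is a gas of gravitating sticky particles. Vysotsky [8] obtained its cluster density, which is our constant $1-\rho$, for equal masses placed uniformly, and Giraud [9] related that gas to additive coalescence. Our argument allows unequal weights and general densities, and the count extends to trees.

**Problem Description.** We use the model of [4]. A rooted tree has $m$ *nests*, indexed by $i=1,\dots,m$, and the children of each nest are $n$ products. The other internal nodes have only internal nodes as children. Each internal node $i$ has a parameter $\tau_i\in(0,1]$, equal to one at the root. Product $j$ has revenue $r_j$ and preference weight $v_j>0$. We write $i\succ j$ if $i$ is an ancestor of $j$, and let $d$ be the largest number of ancestors of a product. Put $\bar\tau_j=\prod_{i\succ j}\tau_i$, and let $\bar\tau_i$ be its common value in nest $i$.

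For an assortment $S$, set $V_j(S)=v_j\mathbf 1\{j\in S\}$ and $\mathsf{Rev}_j(S)=r_j$. For an internal node $i$ with children $h$, set
$$U_i(S)=\sum_h V_h(S),\qquad V_i(S)=U_i(S)^{\tau_i},\qquad \mathsf{Rev}_i(S)=\frac{\sum_h V_h(S)\mathsf{Rev}_h(S)}{U_i(S)},$$
with $0/0=0$. Let $V(S)$ and $Y(S)$ be the values of $V_i(S)$ and $V_i(S)\mathsf{Rev}_i(S)$ at the root. The expected revenue is $Y(S)/(v_0+V(S))$, where $v_0>0$ is the no-purchase weight. For each node, define
$$H_i(z)=\max_S\ V_i(S)\,[\mathsf{Rev}_i(S)-z],\tag{1}$$
where $S$ ranges over sets of products below $i$. Let $H$ be this function at the root.

Lemma 2.2 gives *indices* $G_j$ such that, for all but finitely many $z$, the unique maximizer at the root is $\{j:G_j>z\}$. A *lump* is a maximal set of products with a common index, and $K$ denotes the number of lumps.

In the two-level model, number the products of a nest by decreasing revenue. The index of a block $[a,b]$ in [2] is the chord slope
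$$G(a,b)=\frac{V_i([1,b])\mathsf{Rev}_i([1,b])-V_i([1,a-1])\mathsf{Rev}_i([1,a-1])}{V_i([1,b])-V_i([1,a-1])}.$$
Stage 1 of their algorithm pools adjacent blocks whose slopes are out of order, so it computes a concave majorant. Except for revenue vectors on finitely many hyperplanes, its groups are exactly our lumps.

We let $n\to\infty$, keeping fixed the internal nodes, their parameters, $v_0$, and the distributions in the following assumptions.

**(A1)** In nest $i$, the pairs $(r_j,w_j)$ are independent copies of $(R_i,W_i)$, where $R_i\ge0$ and $W_i>0$. Given $W_i=w$, the revenue $R_i$ has a density $f_i(\cdot\,|\,w)$. Different nests are independent.

**(A2)** We have $v_j=\alpha_jw_j$, where the $\alpha_j>0$ are deterministic, sum to one in each nest, and satisfy $\max_j\alpha_j\to0$.

**(A3)** For each nest, $\mathbb E[W_i(1+R_i^{p_i})]<\infty$ for some $p_i>1/\bar\tau_i$.

Taking $W_i=1$ allows arbitrary deterministic weights with vanishing shares. Taking $\alpha_j=1/n$ gives identically distributed products whose weights may be correlated with their revenues.

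## 2. Characterization of the Lumps

We first describe how an index passes from a child to its parent. Fix $\tau\in(0,1)$. Call $F:\mathbb R\to\mathbb R_+$ *admissible* if it is convex, nonincreasing and not identically zero, and $F(u)\le Cu^{1-p}$ for $u\ge1$, for some $C$ and some $p>1/\tau$. Let $\bar u=\sup\{u:F(u)>0\}$, and define the *transform* of $F$ by
$$\widetilde F(z)=\max_{u\ge z}\Big(\frac{F(u)}{\tau}\Big)^{\tau}\Big(\frac{u-z}{1-\tau}\Big)^{1-\tau}.\tag{2}$$
With $\widetilde F'$ denoting the right derivative, put, for $z<\bar u$ and real $u\le\bar u$,
$$\Psi(z)=z+(1-\tau)\frac{\widetilde F(z)}{|\widetilde F'(z)|},\qquad g(u)=\sup\{z<\bar u:\Psi(z)<u\}.$$
We call $g$ the *index map* of $F$. For $\tau=1$, we set $\widetilde F=F$ and $g(u)=u$.

**Interpretation of $g$.** Problem (2) is the pricing problem of a monopolist with unit cost $z$ and demand $F(u)^{\tau/(1-\tau)}$. The optimal price is $\Psi(z)$, and its inverse $g$ is the ironed virtual value of this demand.

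**Lemma 2.1** (Index Maps). *Let $F$ be admissible and $\tau<1$.*

*(a) The transform is convex, nonincreasing, positive exactly on $(-\infty,\bar u)$, and at most $C'z^{1-\tau p}$ for $z\ge1$, where $C'$ depends only on $C$ and $\tau$. The map $g$ is nondecreasing and $(1/\tau)$-Lipschitz, and $g(u)\le u$.*

*(b) If $\widetilde F$ is differentiable at $z<\bar u$, then $\Psi(z)$ is the unique maximizer in (2), and $g(u)>z$ if and only if $u>\Psi(z)$.*

*(c) Suppose $F_n\to F$ pointwise, all being admissible with the same $C$ and $p$. Then $\widetilde F_n\to\widetilde F$ pointwise. If $u_n\le\bar u_n$ and $u_n\to u\le\bar u$, with $u$ finite, then $g_n(u_n)\to g(u)$.*

*Proof.* For $U>0$ and $y>z$, the weighted AM–GM inequality gives
$$\max_{z\le u\le y}\Big(\frac{U(y-u)}{\tau}\Big)^{\tau}\Big(\frac{u-z}{1-\tau}\Big)^{1-\tau}=U^\tau(y-z),\quad\text{attained at }u=\tau z+(1-\tau)y.\tag{3}$$
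The function $F$ is the supremum of zero and of lines $U(y-u)$ with $U>0$. Hence $\widetilde F$ is the supremum of zero and of the corresponding lines $U^\tau(y-z)$, and it is convex and nonincreasing. Positivity and the tail bound follow directly from (2). We have $\Psi(z)=\tau z+(1-\tau)y(z)$, where $y(z)\in(z,\bar u]$ is the zero of the tangent at $z$. As $y(z)$ is nondecreasing, $\Psi$ increases at rate at least $\tau$. This proves (a).

For (b), fix a maximizer $u$. As a function of $z$, the objective in (2) touches $\widetilde F$ from below. Equating derivatives gives $u=\Psi(z)$. The equivalence holds because $\Psi$ is strictly increasing and is continuous at $z$.

For (c), convex functions that converge pointwise converge locally uniformly, and the common tail bound controls large $u$ in (2). Thus $\widetilde F_n\to\widetilde F$, and so $\Psi_n(z)\to\Psi(z)$ at every point $z<\bar u$ of differentiability. These points are dense. If such a point has $z<g(u)$, then $\Psi(z)<u$, and eventually $g_n(u_n)\ge z$. If it has $z>g(u)$, then $\Psi(z)>u$, and eventually $g_n(u_n)\le z$. Finally, if $g(u)=\bar u$, the upper bound follows from $g_n(u_n)\le u_n$. □

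For an internal node $i$, let $F_i=\sum_hH_h$ be the sum over its children, and let $g_i$ be its index map with parameter $\tau_i$. For a nest $i$, let $\Phi_i$ be the composition of the index maps from $i$ up to the root, applied in that order. The next lemma recasts the threshold recursion of [4] in a form that passes to the limit.

**Lemma 2.2** (Indices). *We have $H_i=\widetilde F_i$. Set $G_j=\Phi_i(r_j)$ for product $j$ in nest $i$. Then, for all but finitely many $z$, the unique maximizer of (1) at the root is $\{j:G_j>z\}$. Each $G_j$ is continuous in the revenue vector.*

*Proof.* We have $F_i(u)=\max_SU_i(S)[\mathsf{Rev}_i(S)-u]$, so (3) gives $H_i=\widetilde F_i$. We prove the second claim at every node by induction, starting with index $r_j$ at product $j$.

Let $G'_j$ be the index of $j$ at the relevant child of $i$. For $u$ outside a finite set $E$, the unique set attaining $F_i(u)$ is $\{j:G'_j>u\}$. This settles the case $\tau_i=1$. Otherwise, let $z<\bar u$ be a point where $H_i$ is differentiable and $\Psi(z)\notin E$. These conditions exclude only finitely many $z<\bar u$. If $S$ attains $H_i(z)$, then by (3), $u=\tau_iz+(1-\tau_i)\mathsf{Rev}_i(S)$ attains (2) and $S$ attains $F_i(u)$. Lemma 2.1(b) gives $u=\Psi(z)$ and $S=\{j:g_i(G'_j)>z\}$. For $z>\bar u$, the maximizer is empty and all indices are at most $\bar u$.

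Continuity follows by applying Lemma 2.1(c) at each node. □

The main result of this section expresses $K$ through the derivatives of the indices. Define
$$D_j=\bar\tau_j\frac{\partial G_j}{\partial r_j},\qquad \kappa_B=\sum_{j\in B}D_j,$$
and let $U_i^{[k]}$ be the total weight of the $k$ highest-revenue products in nest $i$.

**Theorem 2.3** (Counting by Differentiation). *The indices are piecewise linear in the revenues. Outside finitely many hyperplanes, the following hold.*

*(a) Products in one lump have indices with the same gradient. Moreover, $\partial G_j/\partial r_\ell=0$ if $G_\ell<G_j$, and $|\partial G_j/\partial r_\ell|\le1/\min_i\bar\tau_i$ for all $j,\ell$.*

*(b) We have $D_j\ge0$ and $\kappa_B\le1$ for every lump $B$, and for each $k\in\{1,\dots,n\}$,*
$$K-\sum_jD_j=\sum_B(1-\kappa_B)\ \le\ mk+d\sum_{i=1}^m\ln\frac{U_i^{[n]}}{U_i^{[k]}}.$$

*Proof.* Let $B$ have index $z$, and put $S=\{j:G_j\ge z\}$ and $S'=S\setminus B$. Both sets attain $H(z)$ by continuity, so
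$$z=\frac{Y(S)-Y(S')}{V(S)-V(S')}.$$
Here $Y(S)=\sum_\ell r_\ell q_\ell(S)$ and $V(S)=\sum_\ell q_\ell(S)$, where $q_\ell(S)=v_\ell\prod_{i\succ\ell}U_i(S)^{\tau_i-1}$ for $\ell\in S$, and $q_\ell(S)=0$ otherwise. Thus $G_j$ is a continuous selection from finitely many linear forms. Away from the hyperplanes on which two distinct forms agree, we obtain
$$\frac{\partial G_j}{\partial r_\ell}=\frac{q_\ell(S)-q_\ell(S')}{V(S)-V(S')}\qquad(j\in B).\tag{4}$$
These derivatives sum to one over $\ell$. They are positive on $B$, nonpositive on $S'$, and zero elsewhere.

Now offer $S'$, and raise the weights of the products in $B$ linearly from zero to their true values. Along this path, the root weight has derivative $\sum_{j\in B}\bar\tau_jv_j\prod_{i\succ j}U_i^{\tau_i-1}$. As $U_i\le U_i(S)$ throughout,
$$V(S)-V(S')\ge\sum_{j\in B}\bar\tau_jq_j(S).$$
This says that $\kappa_B\le1$. The positive derivatives in (4) therefore sum to at most $1/\min_i\bar\tau_i$, and (a) follows.

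Let $\Lambda$ be the largest ratio $U_i(S)/U_i(S')$ among the nests that meet $B$, and suppose it is finite. Dividing all nest totals by $\Lambda$ divides every $U_i$ by at most $\Lambda$. Hence $U_i\ge U_i(S)/\Lambda$ along the path, which gives $\kappa_B\ge\Lambda^{-d}\ge1-d\ln\Lambda$.

At most $mk$ lumps contain one of the top $k$ products of some nest, and each contributes at most one to the sum in (b). For any other lump, $U_i(S')\ge U_i^{[k]}$ in every nest that it meets, because $\Phi_i$ is nondecreasing. Bound $\ln\Lambda$ by the sum of $\ln(U_i(S)/U_i(S'))$ over these nests. Summing over lumps, the terms telescope. □

## 3. The Number of Lumps

We define a limiting tree by placing the function
$$\hat F_i(u)=\mathbb E[W_i(R_i-u)^+]$$
at each nest and then taking transforms and sums as in Lemma 2.2. This gives a root function $\hat H$ and Lipschitz maps $\hat g_i$ and $\hat\Phi_i$. Let $\bar u_i$ be the upper endpoint of the support of $R_i$.

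**Theorem 3.1** (Law of Large Numbers). *Under (A1)–(A3),*
$$\frac Kn\ \longrightarrow\ \theta:=\sum_{i=1}^m\bar\tau_i\,\mathbb E\big[\hat\Phi_i'(R_i)\big]\qquad\text{in probability}.$$
*More precisely, $\sum_B(1-\kappa_B)=o_P(n)$, and for each nest $i$ and each bounded measurable $\chi$,*
$$\frac1n\sum_{j\text{ in nest }i}\chi(r_j)D_j\ \longrightarrow\ \bar\tau_i\,\mathbb E\big[\chi(R_i)\hat\Phi_i'(R_i)\big]\qquad\text{in }L^2.\tag{5}$$

The proof needs only the convergence of the indices, which we establish first. We place all instances on one probability space.

**Lemma 3.2** (Fluid Limit). *Choose two products in each instance. Every subsequence has a further subsequence along which, almost surely, $H\to\hat H$ pointwise and $\Phi_i(u)\to\hat\Phi_i(u)$ for all nests $i$ and all $u<\bar u_i$. On the same event, this remains true if the pairs $(r_j,w_j)$ of the chosen products are replaced by any fixed values.*

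*Proof.* By truncation and (A2), $\alpha$-weighted averages of independent copies of an integrable variable converge in probability to its mean. Omit the two chosen products. Along a subsequence, almost surely, $\sum_jv_j(r_j-u)^+\to\hat F_i(u)$ for all rational $u$, and $\sum_jv_jr_j^{p_i}$ stays bounded. Monotonicity extends the convergence to all $u$. Two products with fixed data do not affect these statements, since their $\alpha_j$ tend to zero.

The inequality $(r-u)^+\le r^{p_i}u^{1-p_i}$ gives a common tail bound at each nest. A transform multiplies the exponent $p$ by the node's parameter, and a sum takes the smallest exponent. Since $p_i\bar\tau_i>1$, the functions at all nodes are admissible, uniformly along the subsequence. Apply Lemma 2.1(c) from the nests to the root. □

*Proof of Theorem 3.1.* Given the weights, the revenue vector has a density, so Theorem 2.3 applies almost surely. Fix $\epsilon\in(0,1)$ and take $k=\lceil\epsilon n\rceil$. Choose $u$ with $0<\mathbb P(R_i>u)<\epsilon$. With probability tending to one, $U_i^{[k]}$ is at least the weight of the products in nest $i$ with revenue above $u$. That weight has a positive limit. Hence $\sum_B(1-\kappa_B)\le m\epsilon n+O_P(1)$, which proves that the sum is $o_P(n)$.

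To prove (5), choose distinct products $j,\ell$ in nest $i$, possibly depending on $n$. Fix $w_j=w$ and $w_\ell=w'$, and regard $(G_j,G_\ell)$ as a function of $(r_j,r_\ell)=(s,s')\in(0,\bar u_i)^2$. By Theorem 2.3(a), its Lipschitz constant is bounded independently of $n$. Along the subsequences of Lemma 3.2, it converges almost surely to $(\hat\Phi_i(s),\hat\Phi_i(s'))$, and the convergence is locally uniform. Its partial derivatives therefore converge weak-$*$ in $L^\infty$.

The same is true of the Jacobian $J_{j\ell}=\partial_sG_j\,\partial_{s'}G_\ell-\partial_{s'}G_j\,\partial_sG_\ell$. Indeed, it is uniformly bounded, and for smooth compactly supported $\eta$,
$$\iint\eta\,J_{j\ell}=\iint G_j\,\big(\partial_{s'}\eta\,\partial_sG_\ell-\partial_s\eta\,\partial_{s'}G_\ell\big),$$
where the first factor on the right converges uniformly on the support of $\eta$ and the second converges weak-$*$.

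Let $e=\mathbb E[\chi(R_i)\hat\Phi_i'(R_i)]$. Integrate $\partial_sG_j$ against $\chi(s)f_i(s|w)f_i(s'|w')$, and integrate $J_{j\ell}$ against $\chi(s)\chi(s')f_i(s|w)f_i(s'|w')$. Averaging over the remaining randomness, bounded convergence gives
$$\mathbb E[\chi(r_j)D_j]\to\bar\tau_ie,\qquad \mathbb E[\chi(r_j)\chi(r_\ell)J_{j\ell}]\to e^2.$$
These limits hold along the full sequence, since the initial subsequence was arbitrary. They are uniform in $j\ne\ell$, since the choice of products was arbitrary.

By Theorem 2.3(a), $\bar\tau_i^2J_{j\ell}=D_jD_\ell$ whenever $j$ and $\ell$ lie in different lumps, and $J_{j\ell}=0$ when they lie in the same lump. The sum of $D_jD_\ell$ over pairs in a common lump is $\sum_B\kappa_B^2\le mn$. Thus the left side of (5) has mean tending to $\bar\tau_ie$ and second moment tending to $\bar\tau_i^2e^2$. This proves (5). Taking $\chi=1$ and summing over nests gives the limit of $K/n$. □

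**The Constant for One Nest.** Consider one nest directly below the root, with $\tau<1$, and drop its subscript. For $u<\bar u$, let
$$T(u)=\mathbb E[W;R>u],\qquad \mu(u)=\frac{\mathbb E[WR;R>u]}{T(u)},\qquad \varphi(u)=\frac{u-(1-\tau)\mu(u)}{\tau}.$$
Define the *load* $\rho(u)=(1-\tau)\mu'(u)$ and the set $A=\{u<\bar u:\hat g'(u)>0\}$.

**Lemma 3.3** (Load). *Almost everywhere on $A$, we have $\tau\hat g'=1-\rho$. Consequently, $\theta=\mathbb E[1-\rho(R);R\in A]$. If $\varphi$ is strictly increasing, then $\hat g=\varphi$.*

*Proof.* We have $\hat F(u)=T(u)(\mu(u)-u)$ and $\hat F'=-T$, so the first-order condition in (2) is $\varphi(u)=z$. Each $u<\bar u$ is of one of two kinds. It may equal $\Psi(z)$ at a point where the transform is differentiable, and then $\hat g(u)=z=\varphi(u)$. Otherwise, it lies in one of the countably many closed intervals spanned by the jumps of $\Psi$, on each of which $\hat g$ is constant.

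Hence $\hat g=\varphi$ almost everywhere on $A$. Both functions are locally absolutely continuous, so their derivatives also agree almost everywhere on $A$. If $\varphi$ is strictly increasing, its continuity and the identity $\varphi(\Psi(z))=z$ on a dense set rule out jumps. □

A generalized Pareto variable with shape $\xi<1$ has $\mathbb P(R>u)=(1+\xi(u-u_0)/\sigma)^{-1/\xi}$ on its support, with $u_0\ge0$ and $\sigma>0$. The shapes $-1$ and $0$ give the uniform and exponential distributions.

**Corollary 3.4** (Generalized Pareto Revenues). *Assume (A1) and (A2). Let all nests have the same law of $(R,W)$, with $W$ integrable and independent of $R$, and $R$ generalized Pareto with shape $\xi<1$.*

*(a) For one nest in the two-level model, $K/n\to(\tau-\xi)^+/(1-\xi)$ in probability.*

*(b) Suppose nodes at equal depth have equal parameters and equal numbers of children, and let $\bar\tau$ be the product of the parameters along a path. If $\xi<\bar\tau$, then $K/(mn)\to(\bar\tau-\xi)/(1-\xi)$ in probability.*

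*Proof.* The case $\tau=1$ is immediate. If $\xi<\tau<1$, then (A3) holds. We have $\mu'=1/(1-\xi)$ on the support and $\mu'=0$ below it. Thus $\varphi$ is strictly increasing, and Lemma 3.3 gives $\theta=1-(1-\tau)/(1-\xi)$.

If $\tau\le\xi$, choose $\tau'\in(\xi,1)$. Our nest defines the same choice model as a nest with parameter $\tau'$ placed below a node with parameter $\tau/\tau'$. By Lemma 2.2, its lumps are unions of the lumps for $\tau'$. Letting $\tau'\downarrow\xi$ completes (a).

In (b), siblings have the same limiting function, and multiplying $F$ by a constant does not change its index map. So $\hat\Phi_i$ is the same as in the tree consisting of nest $i$ and its ancestors alone. That tree defines the same choice model as one nest with parameter $\bar\tau$, and Theorem 3.1 applies to both. □

For example, with exponential revenues and two levels of nesting with parameter $1/2$ each, a symmetric tree has asymptotically one lump for every four products.

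## 4. The Sizes of the Lumps

We keep the setting of Lemma 3.3 and take $\alpha_j=1/n$. In the two-level model, lumping takes place separately in each nest, so one nest is enough. Let $f$ be the density of $R$, let $\nu_u$ be the law of $W$ given $R=u$, and put
$$c(u)=(1-\tau)\frac{\mu(u)-u}{T(u)}.$$
Differentiating $\mu$ shows that $\rho(u)=f(u)c(u)\,\mathbb E[W\mid R=u]$ for almost every $u$ with $f(u)>0$. This is the load of an M/G/1 queue with arrival rate $\lambda=f(u)$ and service times $cw$, where $c=c(u)$ and $w\sim\nu_u$.

We use the classical busy-period formula [10]. If $\rho<1$, the number of customers served in a busy period is finite, has mean $1/(1-\rho)$, and equals $k$ with probability
$$\beta_k(u)=\frac1{k!}\,\mathbb E\big[(\lambda cM)^{k-1}e^{-\lambda cM}\big],$$
where $M$ is a sum of $k$ independent draws from $\nu_u$. Let $K_k$ be the number of lumps with exactly $k$ products.

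**Theorem 4.1** (Lumps and Busy Periods). *Consider one nest in the two-level model, with $\tau<1$, $\alpha_j=1/n$, and (A1)–(A3). For every $k\ge1$,*
$$\frac{K_k}{n}\ \longrightarrow\ \theta_k:=\int_A(1-\rho(u))\,\beta_k(u)\,f(u)\,du\qquad\text{in probability}.$$

Before proving the theorem, we solve its local version. Fix $c>0$. Take a Poisson process of rate $\lambda$ on $\mathbb R$, add a point at the origin, and give all points independent positive marks with a common law. Write the points as $\dots<X_{-1}<X_0=0<X_1<\cdots$, with marks $w_e$. Define $M_e$ by $M_{-1}=0$ and $M_e-M_{e-1}=w_e$, and put
$$\gamma(a,b)=\frac{\sum_{e=a}^bw_eX_e}{M_b-M_{a-1}}-\frac c2(M_{a-1}+M_b).$$
Call $[a,b]$ a *cluster* if, for all $a'<a\le e<b<b'$, with each inequality required whenever its own indices satisfy these restrictions,
$$\gamma(a',a-1)<\gamma(a,b)<\gamma(b+1,b')\qquad\text{and}\qquad\gamma(a,e)>\gamma(a,b).\tag{6}$$
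The numbers $\gamma(a,b)$ are the chord slopes of a sequence of planar points with abscissas $M_e$. A cluster is an edge of their lower convex hull, so distinct clusters are disjoint. We write $w(B)$ for the sum of the marks in $B$.

**Lemma 4.2** (Local Model). *Suppose $\rho=\lambda c\,\mathbb Ew_0<1$. Let $N_k=w_0/w(B)$ if the origin lies in a cluster $B$ of size $k$, and let $N_k=0$ otherwise. Then $\mathbb EN_k\le(1-\rho)\beta_k$.*

*Proof.* Consider $k$ points $B$ with total mark $M$ and weighted mean position $\bar X$. The last condition in (6) says that
$$\sum_{j\in I}w_j(X_j-\bar X)>-\frac c2\,w(I)\,\big(M-w(I)\big)\tag{7}$$
for every nonempty proper initial segment $I$ of $B$. This implies (7) for every nonempty proper subset. Indeed, the minimum of the left side over fractional subsets of total mark $t$ is linear in $t$ between initial segments, whereas the right side is strictly convex in $t$.

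We compute the volume of the configurations satisfying (7), with one point held at the origin. Set $y_j=w_j(X_j-\bar X)$. The inequalities (7), together with $\sum_jy_j=0$, describe the relative interior of the graphical zonotope
$$\sum_{j<\ell}\big[-\tfrac12,\tfrac12\big]\,c\,w_jw_\ell\,(\mathbf e_j-\mathbf e_\ell).$$
After one coordinate is dropped, its volume is the sum over spanning trees of the products of the edge weights $cw_jw_\ell$; see [11]. By Cayley's formula, this sum is $c^{k-1}M^{k-2}\prod_jw_j$. The map from the $k-1$ free positions to the corresponding $y_j$ has matrix $\operatorname{diag}(w)-ww^{\mathsf T}/M$, with determinant $\prod_{j\in B}w_j/M$. The required volume is therefore $(cM)^{k-1}$.

Next put $\zeta=\bar X-cM/2$. Applying (7) to singletons and their complements places $B$ inside $(\zeta,\zeta+cM)$. The first two conditions in (6) say that no other point lies in this interval, and impose one condition on each side of it. On the right, any initial run of the remaining points, with total mark $M'$, must have weighted mean distance greater than $cM'/2$ from $\zeta+cM$. On the left, the mirror image must hold at $\zeta$.

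These requirements concern disjoint parts of the line. Their joint probability is thus $e^{-\lambda cM}\pi^2$, where the one-sided probability $\pi$ does not depend on $B$ or $k$. The multivariate Mecke formula [12] expresses an expected sum over $(k-1)$-sets of Poisson points as $\lambda^{k-1}/(k-1)!$ times an integral over independently inserted points. It gives
$$\mathbb P(\text{the origin lies in a cluster of size }k)=\frac{\lambda^{k-1}}{(k-1)!}\,\mathbb E\big[(cM)^{k-1}e^{-\lambda cM}\big]\,\pi^2=k\beta_k\pi^2.$$
Inserting the factor $w_0/M$ and using exchangeability of the marks gives $\mathbb EN_k=\beta_k\pi^2$. As clusters are disjoint, $1\ge\pi^2\sum_kk\beta_k=\pi^2/(1-\rho)$. □

This upper bound suffices, because Theorem 3.1 already supplies the total number of lumps.

*Proof of Theorem 4.1.* Number the products by decreasing revenue. If $[a,b]$ is a lump, then $[1,a-1]$ and $[1,b]$ both attain $H$ at $z=G(a,b)$. Hence, over the same ranges as in (6),
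$$G(a',a-1)\ge G(a,b)\ge G(b+1,b')\qquad\text{and}\qquad G(a,e)\le G(a,b).\tag{8}$$
Call $[a,b]$ an *$L$-lump* if (8) holds whenever $a'\ge a-L$ and $b'\le b+L$. Let $N_j^L\le k$ be the sum of $w_j/w(B)$ over the $L$-lumps $B$ of size $k$ that contain $j$.

By (4), $D_j=\kappa_Bw_j/w(B)$ for $j$ in a lump $B$. Theorem 3.1 therefore gives
$$K_k\le\sum_j\mathbf 1_{A^c}(r_j)D_j+\sum_j\mathbf 1_A(r_j)N_j^L+o_P(n).\tag{9}$$
The first sum is $o_P(n)$ by (5). To evaluate the second, we identify the limit near a randomly selected product $j$.

Condition on $r_j=u\in A$, with $f(u)>0$. For almost every such $u$, the other marked points $(n(u-r_\ell),w_\ell)$ converge in distribution to a Poisson process with rate $f(u)$ and mark law $\nu_u$. To see this, apply Lebesgue's differentiation theorem to $f(u)\int h\,d\nu_u$ for a countable convergence-determining family of functions $h$, and use the Poisson limit of binomial processes. The mark $w_j$ has law $\nu_u$ and is independent of the other points. Conditional on two distinct such revenues, the two local processes converge jointly to independent limits.

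Lay the products end to end in revenue order, giving product $\ell$ length $v_\ell$. Let $r(t)$ be the revenue at position $t$, and let $\bar r(t)$ be its average over $[0,t]$. Since $\bar r'(t)=(r(t)-\bar r(t))/t$,
$$\tau\,d\big(t^\tau\bar r(t)\big)=\big[r(t)-(1-\tau)\bar r(t)\big]\,d(t^\tau).$$
Thus $\tau G(a,b)$ is the average of $r-(1-\tau)\bar r$ over the block, with respect to $d(t^\tau)$.

Let product $j$ begin at $t_0$. In probability, $t_0\to T(u)$ and $\bar r(t_0)\to\mu(u)$. Uniformly for bounded $s$, it follows that
$$(1-\tau)\big[\bar r(t_0+s/n)-\bar r(t_0)\big]=-\frac{c(u)s+o_P(1)}{n}.$$
On this scale, the measure $d(t^\tau)$ is asymptotically uniform. Renumbering so that $j$ is product $0$, we obtain, jointly for finitely many blocks,
$$n\big[u-(1-\tau)\bar r(t_0)-\tau G(a,b)\big]\ \Longrightarrow\ \gamma(a,b).$$
Equality in any comparison of (6) has probability zero, as it is a nontrivial linear condition on independent exponential gaps. Hence $N_j^L$ converges in distribution to the analogous variable $N^L(u)$ in the local model.

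Bounded convergence, applied to one and to two selected products, now gives
$$\frac1n\sum_j\mathbf 1_A(r_j)N_j^L\ \longrightarrow\ \int_A\mathbb E[N^L(u)]\,f(u)\,du\qquad\text{in }L^2.$$
As $L\to\infty$, the variable $N^L(u)$ decreases almost surely to $N_k$. By Lemma 3.3, $\rho<1$ almost everywhere on $A$. Thus (9) and Lemma 4.2 yield $K_k/n\le\theta_k+o_P(1)$ for every $k$.

Finally, $\sum_k\theta_k=\theta$, because the $\beta_k$ sum to one. At most $n/k_0$ lumps have more than $k_0$ products. For $k_0\ge k$, Theorem 3.1 and the upper bounds give
$$\frac{K_k}n\ \ge\ \frac Kn-\sum_{k'\le k_0,\ k'\ne k}\frac{K_{k'}}n-\frac1{k_0}\ \ge\ \theta_k-\frac1{k_0}-o_P(1).$$
Letting $k_0\to\infty$ completes the proof. □

We have $\sum_kk\theta_k=\mathbb P(R\in A)$. In the limit, therefore, this fraction of the products lies in lumps of bounded size, and the rest lies in lumps whose sizes diverge. For equal weights and exponential revenues, the load is $1-\tau$, and
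$$\theta_k=\tau\,\frac{((1-\tau)k)^{k-1}e^{-(1-\tau)k}}{k!}.$$
At $\tau=1/2$, only about 30% of the products remain unmerged.

## 5. Sensitivity Analysis

We return to a general tree. Let $Z(\delta)$ be the optimal expected revenue after every product revenue is lowered by $\delta\ge0$. For the two-level model, Proposition 4.2 of [2] bounds the number of breakpoints of $Z$ by $mn$. The following proposition gives the limiting number at any depth. Let $\hat z$ be the unique solution of $\hat H(z)=v_0z$.

**Proposition 5.1** (Counting Breakpoints). *Under (A1)–(A3), the number of breakpoints of $Z$ in $(0,\infty)$, divided by $n$, converges in probability to*
$$\sum_{i=1}^m\bar\tau_i\,\mathbb E\big[\hat\Phi_i'(R_i);\ \hat\Phi_i(R_i)>\hat z\big].$$

*Proof.* Clearing the denominator of the expected revenue gives $v_0Z(\delta)=H(Z(\delta)+\delta)$. Put $z=Z(\delta)+\delta$. Then $\delta=z-H(z)/v_0$ is a strictly increasing, piecewise linear function of $z\ge Z(0)$. Its breakpoints are those of $H$, so the breakpoints of $Z$ correspond to the lumps with index above $Z(0)$. By Theorem 3.1, their number is
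$$\sum_jD_j\mathbf 1\{G_j>Z(0)\}+o_P(n).$$

Lemma 3.2 implies that $Z(0)\to\hat z$ and $\Phi_i(u)\to\hat\Phi_i(u)$ in probability, for $u<\bar u_i$. If $\hat\Phi_i(u)>\hat z$, then with probability tending to one, all products of nest $i$ with $r_j\ge u$ are counted. If $\hat\Phi_i(u)<\hat z$, then with probability tending to one, none with $r_j\le u$ is counted. Apply (5) to these half-lines, and note that $\hat\Phi_i'=0$ almost everywhere on $\{\hat\Phi_i=\hat z\}$. □

**Application to the Multi-Period Capacity Allocation Problem.** In the single-leg problem of [1, 2], the firm solves the problem defining $Z(\delta)$ in every state, with $\delta$ equal to the marginal value of a seat. The rule that maps this value to an assortment has one threshold for each breakpoint of $Z$.

Consider the two-level model under (A1) and (A2), with exponential revenues of mean $\sigma_i$ and integrable weights independent of revenues. Lemma 3.3 gives $\hat\Phi_i(u)=u-\sigma_i(1-\tau_i)/\tau_i$ for $u\ge0$. Let $S_i^*$ be the part of the optimal assortment at $\delta=0$ that lies in nest $i$. The half-line argument above shows that $|S_i^*|/n\to\mathbb P(\hat\Phi_i(R_i)>\hat z)$ in probability. The number of thresholds is therefore
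$$\sum_{i=1}^m\tau_i\,|S_i^*|+o_P(n).$$
Under the multinomial logit model, each offered fare class needs its own threshold. Here, the fare classes of nest $i$ need only $\tau_i$ thresholds per class on average.

## References

[1] K. Talluri, G. van Ryzin, Revenue management under a general discrete choice model of consumer behavior, Mgmt. Sci. 50 (1) (2004) 15–33.

[2] G. Li, P. Rusmevichientong, A greedy algorithm for the two-level nested logit model, Oper. Res. Lett. 42 (5) (2014) 319–324.

[3] J. M. Davis, G. Gallego, H. Topaloglu, Assortment optimization under variants of the nested logit model, Oper. Res. 62 (2) (2014) 250–273.

[4] G. Li, P. Rusmevichientong, H. Topaloglu, The $d$-level nested logit model: Assortment and price optimization problems, Oper. Res. 63 (2) (2015) 325–342.

[5] M. Meyer, M. Woodroofe, On the degrees of freedom in shape-restricted regression, Ann. Statist. 28 (4) (2000) 1083–1104.

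[6] H. Hu, Y. M. Lu, Asymptotics and optimal designs of SLOPE for sparse linear regression, arXiv:1903.11582 (2019).

[7] R. B. Myerson, Optimal auction design, Math. Oper. Res. 6 (1) (1981) 58–73.

[8] V. V. Vysotsky, Clustering in a stochastic model of one-dimensional gas, Ann. Appl. Probab. 18 (3) (2008) 1026–1058.

[9] C. Giraud, Gravitational clustering and additive coalescence, Stochastic Process. Appl. 115 (8) (2005) 1302–1322.

[10] L. Takács, Introduction to the Theory of Queues, Oxford University Press, 1962.

[11] A. Postnikov, Permutohedra, associahedra, and beyond, Int. Math. Res. Not. 2009 (6) (2009) 1026–1106.

[12] G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.
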